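\documentclass[a4paper,10pt]{article}
\usepackage[T1]{fontenc}
\usepackage[margin=2.2cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,enumitem,hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}{Assumption}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\DeclareMathOperator{\grad}{grad}
\DeclareMathOperator{\Hess}{Hess}
\newcommand{\M}{\mathcal M}
\newcommand{\R}{\mathbb R}
\newcommand{\Z}{\mathbb Z}
\newcommand{\nn}{\mathbf n}
\newcommand{\gv}{\mathbf g}
\newcommand{\norm}[1]{\lVert#1\rVert}
\newcommand{\inner}[2]{\langle #1,#2\rangle}

\title{Sharp Large-Momentum Step-Size Thresholds for Riemannian\\ Inertial Gradient Methods with and without Restart}
\author{Claude}
\date{Autonomous unpublished manuscript}

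\begin{document}
\maketitle

\begin{abstract}
\noindent
The method RIAG-R of Jolaoso, Ndlovu and Aphane combines geodesic momentum of strength at most $\mu$, a gradient restart test and an AdaGrad step-size. Its analysis bounds the step-weighted sum of squared gradient norms by the initial data, for lower-bounded objectives with $L$-Lipschitz gradient and step-sizes at most $h/L$, where $h\sim(1-\mu)^2/2$. We determine, to leading order as $\mu\to1$, the largest $h$ for which such a uniform bound holds. Over all complete Riemannian manifolds it is $(1+\sqrt2)(1-\mu)$ with restart and $2(1-\mu)$ without it. Over all Hadamard manifolds it is $4(1-\mu)$ in both cases. For $C^2$ geodesically convex objectives over all complete manifolds it is $\sqrt{32(1-\mu)}$ in both cases, although in Euclidean space $h=1$ works for every $\mu<1$. The sufficient conditions are explicit and contain no curvature constants. They are matched by constant-step orbits that stall forever on the line, the round sphere and a three-torus, and by orbits that stall for any prescribed time on a plane whose metric depends on that time.
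\end{abstract}

\section{Introduction}\label{sec:intro}

Unit-norm, orthogonality and positive-definiteness constraints turn many problems of data analysis into unconstrained problems on a Riemannian manifold $\M$ \cite{absil,boumal}. First-order methods for these problems move along geodesics. The most direct way to give them momentum is to prolong the geodesic through the last two iterates and then take a gradient step:
\begin{equation}\label{eq:scheme}
d_n=-\log_{x_n}(x_{n-1}),\qquad w_n=\exp_{x_n}(\mu_nd_n),\qquad
x_{n+1}=\exp_{w_n}\bigl(-\alpha_n\grad f(w_n)\bigr).
\end{equation}

Jolaoso, Ndlovu and Aphane \cite{jna} study \eqref{eq:scheme} with coefficients $\mu_n\le\mu<1$ and AdaGrad step-sizes $\alpha_n\le\eta/\varepsilon$. Their method RIAG-R cancels the momentum when $\inner{\grad f(x_n)}{d_n}>0$, and they call the variant without this test IRGM. Their convergence theory rests on the estimate
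\begin{equation}\label{eq:goal}
\sum_{n\ge1}\alpha_n\norm{\grad f(w_n)}^2\le C\bigl(f(x_1)-f_*+L\,d(x_0,x_1)^2\bigr),
\end{equation}
where $L$ is a Lipschitz constant of the gradient and $f_*=\inf f$. The proof of \cite[Lemma~3.4]{jna} gives \eqref{eq:goal} for RIAG-R, with $C$ depending only on $\mu$, when
\begin{equation}\label{eq:old}
\frac{L\eta}{\varepsilon}\le\frac{(1-\mu^2)^2}{(1-\mu^2)^2+4\mu^2(1+\mu^2)}\sim\frac{(1-\mu)^2}{2}.
\end{equation}
For the value $\mu=0.9$ used in their experiments, this bound is about $0.006$.

Condition \eqref{eq:old} is valid on every complete manifold because its proof compares the sides of the triangle $x_n,w_n,x_{n+1}$ only through the triangle inequality. Euclidean arguments allow longer steps, but they use the law of cosines, which curvature distorts. We therefore ask:
\begin{quote}
\emph{How long can the steps be when no curvature constant is available, and how much of that length is owed to the restart test?}
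\end{quote}

We answer both parts to leading order as $\mu\to1$, including the constants. For nonconvex objectives the right order is $1-\mu$. Restart improves the constant by the factor $(1+\sqrt2)/2$ over general manifolds and leaves it unchanged over Hadamard manifolds. For convex objectives, curvature changes the order itself, from $1$ to $\sqrt{1-\mu}$.

\subsection{Relation to existing results on inertial methods}
In Euclidean space, L\'aszl\'o \cite{laszlo} analyses a scheme of type \eqref{eq:scheme} on nonconvex objectives under the condition $\alpha L<2(1-\mu)$. Wen, Chen and Pong \cite{wcp} use a three-point inequality which, for convex objectives, permits the step $1/L$ with every $\mu<1$. Lemma~\ref{lem:three} below is a Riemannian substitute for that inequality. Its proof imitates the evolution variational inequality for gradient flows \cite{ags}. The scalar AdaGrad step is analysed in \cite{ward} and, on manifolds without momentum, in \cite{bento}. Gradient restart is due to O'Donoghue and Cand\`es \cite{oc}.

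Riemannian accelerated methods such as \cite{ahn,cb-nonconvex} are analysed under curvature bounds. The lower bounds of \cite{hm,cb-lower} limit the rates of whole classes of algorithms in negative curvature, whereas our question concerns the stability of one iteration. Refuting convergence through a cycle follows the Euclidean heavy-ball examples of \cite{lrp,gtd}. Euclidean trajectories on which gradient restart never activates are constructed in \cite{bao}. In our two main examples the metric is designed together with the objective.

\subsection{Main contributions}
Call $h$ \emph{admissible} if \eqref{eq:goal} holds with $C=C(\mu,h)$ whenever $\eta/\varepsilon\le h/L$ (Definition~\ref{def:adm}). All objectives are bounded below and have an $L$-Lipschitz gradient, and all asymptotics refer to $\mu\to1$.
\begin{enumerate}[leftmargin=2em,itemsep=3pt]
\item \textbf{The gain from restart on complete manifolds.} Over all complete manifolds, the supremum of the admissible $h$ is asymptotic to $2(1-\mu)$ for IRGM and to $(1+\sqrt2)(1-\mu)$ for RIAG-R. In both extremal examples the shortest route between consecutive iterates differs from the route that the method travelled.
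\item \textbf{No leading-order gain on Hadamard manifolds.} Over this class the supremum is asymptotic to $4(1-\mu)$ for both methods.
\item \textbf{A square-root threshold under convexity.} For $C^2$ geodesically convex objectives over all complete manifolds, the supremum is asymptotic to $\sqrt{32(1-\mu)}$ for both methods. The examples are strongly convex functions on planes that are flat outside a compact set.
\item \textbf{Explicit guarantees.} At $\mu=0.9$ our sufficient condition for RIAG-R allows $h=0.21$ on every complete manifold. Under our sufficient conditions, the Polyak--\L ojasiewicz (PL) inequality gives linear convergence without the residual term of \cite[Proposition~3.7]{jna}.
\end{enumerate}

Section~\ref{sec:prelim} fixes the geometric tools. Section~\ref{sec:alg} defines the thresholds and proves the sufficient conditions. Section~\ref{sec:ex} constructs the matching examples and states the resulting thresholds in Theorem~\ref{thm:main}. Section~\ref{sec:concl} lists what remains open.

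\section{Riemannian Geometry Preliminaries}\label{sec:prelim}

Manifolds are smooth, connected, complete and finite-dimensional. We write $\log_x(y)$ for any $v\in T_x\M$ with $\exp_x(v)=y$ and $\norm v=d(x,y)$. The sufficient conditions hold for every choice of $v$, and in the examples the choice is unique.

\begin{definition}
The gradient of $f\in C^1(\M)$ is \emph{$L$-Lipschitz} if
$\norm{\grad f(\gamma(1))-\mathcal P\grad f(\gamma(0))}\le L\norm{\dot\gamma}$
for every minimizing geodesic $\gamma:[0,1]\to\M$, where $\mathcal P$ is parallel transport along $\gamma$. By subdivision, the inequality then holds for every geodesic.
\end{definition}

For $f\in C^2$ this means $\norm{\Hess f}\le L$, and geodesic convexity means $\Hess f\succeq0$. A \emph{Hadamard manifold} is complete and simply connected, with nonpositive sectional curvature. We use the following standard facts \cite{boumal,bh,docarmo}.

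\begin{lemma}\label{lem:facts}
\begin{enumerate}[label=(\roman*),leftmargin=2em]
\item If $\grad f$ is $L$-Lipschitz, then for all $x\in\M$ and $v\in T_x\M$,
\begin{equation}\label{eq:taylor}
\bigl|f(\exp_xv)-f(x)-\inner{\grad f(x)}{v}\bigr|\le\tfrac L2\norm v^2 .
\end{equation}
\item \textup{(First variation.)} For a smooth curve $\sigma$ and a point $z$, the function $\frac12d(z,\sigma(t))^2$ is locally Lipschitz. Wherever it is differentiable, its derivative is $-\inner{\log_{\sigma(t)}z}{\dot\sigma(t)}$.
\item On a Hadamard manifold, every geodesic segment is the unique shortest path between its endpoints, the distance from a point is convex along geodesics, and
\begin{equation}\label{eq:cos}
2\inner{\log_yw}{\log_yx}\ge d(y,w)^2+d(y,x)^2-d(x,w)^2 .
\end{equation}
\end{enumerate}
\end{lemma}

\section{Admissible Step-Sizes for RIAG-R and IRGM}\label{sec:alg}

We minimize $f\in C^1(\M)$ under the two hypotheses of \cite{jna}.

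\begin{assumption}\label{as:1}
The gradient of $f$ is $L$-Lipschitz, with $L>0$.
\end{assumption}
\begin{assumption}\label{as:2}
The infimum $f_*=\inf_\M f$ is finite.
\end{assumption}

\subsection{Algorithm Description}

Both methods take arbitrary $x_0,x_1\in\M$ and parameters $\mu\in(0,1)$ and $\eta,\varepsilon>0$. They iterate \eqref{eq:scheme} with
\[
G_n=\sum_{k=1}^n\norm{\grad f(w_k)}^2,\qquad \alpha_n=\frac{\eta}{\sqrt{G_n}+\varepsilon},\qquad
\bar\mu_n=\mu\min\{1,d(x_n,x_{n-1})\}.
\]
IRGM uses $\mu_n=\bar\mu_n$. RIAG-R uses $\mu_n=0$ if $\inner{\grad f(x_n)}{d_n}>0$, and $\mu_n=\bar\mu_n$ otherwise. We omit the stopping rule.

Let $\mathcal A$ be the class of all problems $(\M,f,L)$ satisfying Assumptions~\ref{as:1}--\ref{as:2}. Let $\mathcal H\subset\mathcal A$ consist of those with $\M$ Hadamard, and $\mathcal C\subset\mathcal A$ of those with $f$ geodesically convex and $C^2$.

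\begin{definition}\label{def:adm}
Fix $\mu$, a method and a class. A number $h>0$ is \emph{admissible} if there is a constant $C=C(\mu,h)$ such that \eqref{eq:goal} holds for every problem in the class, all $x_0,x_1$, and all $\eta,\varepsilon>0$ with $\eta/\varepsilon\le h/L$. The \emph{threshold} $h^*(\mu)$ is the supremum of the admissible $h$.
\end{definition}

Every positive number below an admissible one is admissible. Replacing $(f,\varepsilon)$ by $(f/L,\varepsilon/L)$ changes neither the iterates nor the validity of \eqref{eq:goal}. We therefore take $L=1$ from now on, and write
\begin{gather*}
\nu=1-\mu,\qquad \ell_n=d(x_n,x_{n-1}),\qquad a_n=\mu_n\ell_n,\qquad g_n=\norm{\grad f(w_n)},\qquad b_n=\alpha_ng_n,\\
\Delta_n=f(x_n)-f_*,\qquad V_n=\Delta_n+\ell_n^2 .
\end{gather*}

\subsection{Convergence Analysis}

The first lemma replaces the law of cosines by a differential inequality along the gradient step.

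\begin{lemma}[Three-point inequality]\label{lem:three}
Let $z,w\in\M$, $r\ge d(z,w)$ and $0<\alpha\le h$. Put $y=\exp_w(-\alpha\grad f(w))$ and $b=\alpha\norm{\grad f(w)}$. Under Assumption~\ref{as:1} with $L=1$,
\begin{equation}\label{eq:three}
\tfrac12d(z,y)^2+\alpha\bigl(f(y)-f(z)\bigr)\le\tfrac{1+h}2r^2+hrb-\bigl(\tfrac12-\tfrac56h\bigr)b^2 .
\end{equation}
If moreover $f$ is $C^2$ and geodesically convex and $h<\frac12$, then, with $\Theta(t)=\int_0^t(1-u/2)^{-1}du$,
\begin{equation}\label{eq:threecvx}
\tfrac12d(z,y)^2+\Theta(\alpha)\bigl(f(y)-f(z)\bigr)\le\tfrac12q_{\rm c}(h)\,r^2,\qquad q_{\rm c}(h)=1+\frac{h^2}{4(2-h)^2(1-2h)} .
\end{equation}
\end{lemma}

\begin{proof}
Let $g=\norm{\grad f(w)}$ and $\sigma(t)=\exp_w(-t\grad f(w))$ for $0\le t\le\alpha$. Put $\rho=d(z,\sigma(t))\le r+tg$, $v=\log_{\sigma(t)}z$ and $e=\grad f(\sigma(t))+\dot\sigma(t)$. Since $\dot\sigma$ is parallel, $\norm e\le tg$. Hence $(f\circ\sigma)'\le-(1-t)g^2$. By Lemma~\ref{lem:facts}(i) and (ii), for almost every $t$,
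\[
(\tfrac12\rho^2)'=\inner{v}{\grad f(\sigma)-e}\le f(z)-f(\sigma)+\tfrac12\rho^2+\rho tg .
\]
Consequently
\[
\bigl[\tfrac12\rho^2+t(f(\sigma)-f(z))\bigr]'\le\tfrac12\rho^2+\rho tg-t(1-t)g^2
\le\tfrac12r^2+2rtg-tg^2+\tfrac52t^2g^2 .
\]
Integrating over $[0,\alpha]$ and using $\alpha\le h$ gives \eqref{eq:three}.

In the convex case $\norm{\Hess f-\frac12I}\le\frac12$. The covariant derivative of $e$ is $\Hess f[\dot\sigma]$, so $\tilde e=e-\frac t2\dot\sigma$ satisfies $\norm{\tilde e}\le tg/2$. Since $(1-\frac t2)\dot\sigma=\tilde e-\grad f(\sigma)$, convexity gives
\[
(1-\tfrac t2)(\tfrac12\rho^2)'=\inner{v}{\grad f(\sigma)-\tilde e}\le f(z)-f(\sigma)+\tfrac12\rho tg .
\]
Using $\Theta(t)\ge t$, we obtain
\[
\bigl[\tfrac12\rho^2+\Theta(t)(f(\sigma)-f(z))\bigr]'\le\frac{\rho tg}{2-t}-t(1-t)g^2\le\frac{rtg}{2-h}-(1-2h)tg^2 .
\]
The integral of the right side over $[0,\alpha]$ is at most $\frac{hrb}{2(2-h)}-\frac{1-2h}2b^2$. Maximizing over $b$ gives \eqref{eq:threecvx}.
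\end{proof}

\begin{lemma}\label{lem:sum}
Consider either method under Assumptions~\ref{as:1}--\ref{as:2}, with $\alpha_n\le1$. Suppose that numbers $F_n,K_n\ge0$, nonincreasing weights $\omega_n\in(0,1]$ and a constant $c>0$ satisfy
\begin{equation}\label{eq:lyap}
\omega_n(F_{n+1}-F_n)+K_{n+1}-K_n\le-c\,\ell_{n+1}^2\qquad(n\ge1).
\end{equation}
Then $S:=\sum_{n\ge1}\ell_n^2\le\ell_1^2+(F_1+K_1)/c$ and $\sum_{n\ge1}\alpha_ng_n^2\le2(\Delta_1+S)/\nu$.
\end{lemma}

\begin{proof}
The nonnegative quantity $\omega_nF_n+K_n$ drops by at least $c\ell_{n+1}^2$ at step $n$. This bounds $S$.

Let $D_n=f(x_n)-f(x_{n-1})$ and $D_n^+=\max\{D_n,0\}$, so that $D_1^+\le\Delta_1$. Applying \eqref{eq:taylor} to $-d_n$ gives $\inner{\grad f(x_n)}{d_n}\le D_n+\ell_n^2/2$. A second application gives
\begin{equation}\label{eq:extra}
f(\exp_{x_n}(md_n))\le f(x_n)+mD_n^++\ell_n^2\qquad(0\le m\le1).
\end{equation}
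Also $f(x_{n+1})\le f(w_n)-\frac12\alpha_ng_n^2$ by \eqref{eq:taylor}. Therefore
\[
D_{n+1}\le\mu D_n^++\ell_n^2-\tfrac12\alpha_ng_n^2 .
\]
In particular $D_{n+1}^+\le\mu D_n^++\ell_n^2$, so $\sum_{n\ge1}D_n^+\le(\Delta_1+S)/\nu$. Summing the last display and using $f\ge f_*$ now yields
$\frac12\sum\alpha_ng_n^2\le\Delta_1+\mu(\Delta_1+S)/\nu+S=(\Delta_1+S)/\nu$.
\end{proof}

\begin{theorem}[Sufficient conditions]\label{thm:suff}
Let $\mu\in(0,1)$ and $h>0$, and put
\[
q_\theta(h)=1+\frac{\theta^2+(1-\theta)^2}{\theta}\,h+\frac{3\theta h^2}{3-5h}.
\]
Then $h$ is admissible
\begin{enumerate}[label=(\alph*),leftmargin=2em]
\item for both methods on $\mathcal A$, if $h<\frac35$ and $\mu^2q_1(h)<1$;
\item for RIAG-R on $\mathcal A$, if $h<\frac35$ and $\mu^2q_{1/\sqrt2}(h)<1$;
\item for both methods on $\mathcal H$, if $h\le\frac3{10}$ and $\mu^2(2+h+h^2)+(1-\mu+\mu h)^2<2$;
\item for both methods on $\mathcal C$, if $h<\frac12$ and $\mu^2q_{\rm c}(h)<1$.
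\end{enumerate}
In each case there is $C=C(\mu,h)$ such that, for $L=1$ and $\eta/\varepsilon\le h$,
\begin{equation}\label{eq:tail}
\sum_{k\ge n}\bigl(\ell_k^2+\alpha_kg_k^2\bigr)\le CV_n\qquad(n\ge1).
\end{equation}
\end{theorem}

\begin{proof}
We use only that $0\le\mu_n\le\mu$, that the $\alpha_n\le h$ are nonincreasing and, in (b), that $\mu_n\inner{\grad f(x_n)}{d_n}\le0$. These properties survive a shift of the index, so it suffices to prove \eqref{eq:tail} for $n=1$.

For $\theta\in(0,1]$ let $z_n=\exp_{x_n}((1-\theta)\mu_nd_n)$. Then $d(z_n,w_n)\le\theta a_n$, and convexity of the square gives
\[
\theta\ell_{n+1}^2\le\theta\bigl((1-\theta)a_n+d(z_n,x_{n+1})\bigr)^2\le\theta(1-\theta)a_n^2+d(z_n,x_{n+1})^2 .
\]
Combining this with \eqref{eq:three} for $r=\theta a_n$, we get
\begin{equation}\label{eq:split}
\tfrac\theta2\ell_{n+1}^2+\alpha_n\bigl(f(x_{n+1})-f(z_n)\bigr)\le\tfrac{\theta+h\theta^2}2a_n^2+h\theta a_nb_n-\bigl(\tfrac12-\tfrac56h\bigr)b_n^2 .
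\end{equation}

\emph{Cases (a) and (b).} Take $\theta=1$ and $\theta=1/\sqrt2$, respectively. In both cases $f(z_n)\le f(x_n)+\frac12(1-\theta)^2a_n^2$. This is trivial in (a), and follows from \eqref{eq:taylor} and the restart test in (b). Maximizing \eqref{eq:split} over $b_n$ gives, with $q=\mu^2q_\theta(h)<1$,
\[
\tfrac\theta2\ell_{n+1}^2+\alpha_n(\Delta_{n+1}-\Delta_n)\le\tfrac\theta2q_\theta(h)a_n^2\le\tfrac\theta2q\,\ell_n^2 .
\]
Thus Lemma~\ref{lem:sum} applies with $\omega_n=\alpha_n$, $F_n=\Delta_n$, $K_n=\theta q\ell_n^2/2$ and $c=\theta(1-q)/2$.

\emph{Case (c).} Take $\theta=\frac12$. Write $a=a_n$, $b=b_n$, $y=x_{n+1}$, $\ell=\ell_{n+1}$ and $m=\mu_{n+1}$. By \eqref{eq:cos} and Cauchy--Schwarz, $X=\inner{\log_yw_n}{\log_yx_n}$ satisfies
\[
\tfrac12(b^2+\ell^2-a^2)\le X\le b\ell .
\]
The Lipschitz condition along the gradient step gives $\norm{\alpha_n\grad f(y)-\log_yw_n}\le hb$. Hence $\alpha_n\inner{\grad f(y)}{d_{n+1}}\le-X+hb\ell$. Put $k=1-m+mh$. Using \eqref{eq:taylor} and $-mX=-X+(1-m)X$, we find
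\[
\alpha_n\bigl(f(z_{n+1})-f(y)\bigr)\le-\tfrac14(b^2+\ell^2-a^2)+\tfrac12kb\ell+\tfrac h8m^2\ell^2 .
\]
Add this to \eqref{eq:split} and set $F_n=f(z_n)-f_*$:
\[
\alpha_n(F_{n+1}-F_n)\le\bigl(\tfrac12+\tfrac h8\bigr)a^2-\bigl(\tfrac12-\tfrac h8m^2\bigr)\ell^2+\tfrac12(ha+k\ell)b-\bigl(\tfrac34-\tfrac56h\bigr)b^2 .
\]
Since $h\le\frac3{10}$, the last two terms total at most $(ha+k\ell)^2/8\le(h^2a^2+k^2\ell^2)/4$. With $K_n=(\frac12+\frac h8+\frac{h^2}4)a_n^2$ and $a_{n+1}=m\ell$, this becomes
\[
\alpha_n(F_{n+1}-F_n)+K_{n+1}-K_n\le-\tfrac14\bigl[2-m^2(2+h+h^2)-(1-m+mh)^2\bigr]\ell^2 .
\]
The bracket is concave in $m$, equals $1$ at $m=0$, and is positive at $m=\mu$. It therefore has a positive minimum on $[0,\mu]$. Finally, $F_1\le2\Delta_1+\ell_1^2$ by \eqref{eq:extra}, and $K_1\le\ell_1^2$. Lemma~\ref{lem:sum} gives the claim.

\emph{Case (d).} Use \eqref{eq:threecvx} with $z=x_n$ and $r=\mu\ell_n$, and put $q=\mu^2q_{\rm c}(h)$. Then Lemma~\ref{lem:sum} applies with $\omega_n=\Theta(\alpha_n)<1$, $F_n=\Delta_n$, $K_n=q\ell_n^2/2$ and $c=(1-q)/2$.
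\end{proof}

\begin{proposition}[Complexity and linear convergence]\label{prop:rate}
In any case of Theorem~\ref{thm:suff}, let $L=1$, $\eta/\varepsilon\le h$ and $B=CV_1$. Then $\inf_n\alpha_n>0$ and
\[
\min_{n\le N}g_n\le\frac{B/\eta+\sqrt{B\varepsilon/\eta}}{\sqrt N}.
\]
If also $\norm{\grad f}^2\ge2m(f-f_*)$ on $\M$ for some $m>0$, then $V_n\le C'(1-1/C')^{n-1}V_1$, where $C'>1$ depends only on $C$, $m$ and $\inf_n\alpha_n$.
\end{proposition}

\begin{proof}
We have $\alpha_NG_N\le\sum_{n\le N}\alpha_ng_n^2\le B$. Solving for $G_N$ gives $\sqrt{G_N}\le B/\eta+\sqrt{B\varepsilon/\eta}$, which proves the first two claims. Under the PL inequality, $\Delta_{k+1}\le f(w_k)-f_*\le g_k^2/(2m)$. By \eqref{eq:tail}, the tail $R_n=\sum_{k\ge n}V_k$ therefore satisfies $R_n\le C'V_n$. Hence $R_{n+1}=R_n-V_n\le(1-1/C')R_n$, and the last claim follows.
\end{proof}

\begin{remark}[What the threshold measures]
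On a fixed problem, $g_n\to0$ for all $\eta,\varepsilon$. Indeed, if $G_n\to\infty$, then $\alpha_n\to0$ and case (a) applies to a tail of the run. This gives $\sum\alpha_ng_n^2<\infty$, which bounds $G_n$ as above, a contradiction. What fails above the threshold is the uniform bound \eqref{eq:goal}: the method has to wait for AdaGrad to shorten the step, and the wait can be arbitrarily long.
\end{remark}

\section{Extremal Examples}\label{sec:ex}

Each example is an \emph{$h$-orbit}, meaning a solution of \eqref{eq:scheme} with $\mu_n=\mu$ and $\alpha_n=h$. The following lemma transfers such orbits to the adaptive methods.

\begin{lemma}\label{lem:stall}
Fix $\mu$, $h$ and a class. Suppose there are $c_1,c_2>0$ such that, for every $N$, some problem in the class with $L=1$ has an $h$-orbit $x_0,\dots,x_{N+1}$ with $V_1\le c_2$ and with the following properties for $1\le n\le N$:
\begin{enumerate}[label=(\roman*),leftmargin=2em]
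\item $g_n\ge c_1$ and $\ell_n\ge1$;
\item the minimizing geodesic from $x_{n-1}$ to $x_n$ is unique.
\end{enumerate}
Then $h$ is not admissible for IRGM. If also $\inner{\grad f(x_n)}{d_n}<0$ for $1\le n\le N$, then $h$ is not admissible for RIAG-R either.
\end{lemma}

\begin{proof}
Start the method at $x_0,x_1$ with $\eta=h\varepsilon$, and let $\varepsilon\to\infty$. By induction on $n\le N$, its iterates converge to those of the orbit. In the induction step, $d_n$ converges because every subsequential limit of minimizing geodesics is the geodesic in (ii). Next, $\bar\mu_n\to\mu$ by (i), and a strict sign in the restart test persists. Finally $G_n$ stays bounded, so $\alpha_n\to h$. Thus \eqref{eq:goal} would imply $Nhc_1^2\le Cc_2$ for every $N$.
\end{proof}

\subsection{Line: a drift that passes the restart test}

The first objective is piecewise quadratic, like the known worst cases for nonconvex gradient descent \cite{adz}.

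\begin{proposition}\label{prop:line}
For $\mu>\frac34$, the value $h=4\nu$ is admissible for neither method on $\mathcal H$.
\end{proposition}

\begin{proof}
On $\R$ let $f'(x)=\operatorname{dist}(x-\mu,\Z)-\frac14$. This function is $1$-Lipschitz and periodic with mean zero, so $f$ is bounded. The points $x_n=n$ and $w_n=n+\mu$ form an $h$-orbit, since $-hf'(w_n)=\nu$. Moreover $f'(x_n)=\nu-\frac14<0$. Apply Lemma~\ref{lem:stall}.
\end{proof}

\subsection{Sphere: momentum reversed at the cut locus}

\begin{proposition}\label{prop:sphere}
For $\mu>\frac12$, IRGM on $\mathcal A$ has $h^*(\mu)\le2\nu/(2\mu-1)$. The examples lie on the unit sphere of any dimension.
\end{proposition}

\begin{proof}
For small $\xi>0$ put $\ell=\pi-\xi$, $R=(\pi+\xi)/2$ and $p=\mu\ell-R\in(0,\pi/2)$. Fix a pole $o$ and let $f=\psi(d(o,\cdot))$, where
\[
\psi'(r)=-r\quad(0\le r\le p),\qquad \psi'(r)=-p\,\frac{\pi-r}{\pi-p}\quad(p\le r\le\pi).
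\]
Then $f$ is $C^1$, and it is smooth off the parallel $r=p$. Its Hessian eigenvalues $\psi''$ and $\psi'\cot r$ lie in $[-1,1]$, because $|\psi'|\le\min\{r,\pi-r\}$. A geodesic segment meets the parallel finitely often, so $\grad f$ is $1$-Lipschitz.

Parametrize a great circle by signed arc length from $o$, and take $x_0=R$, $x_1=-R$. The unique shortest path from $x_0$ to $x_1$ has length $\ell>1$ and runs in the positive direction through $-o$. Hence $w_1=-R+\mu\ell=p$. With $h=(R-p)/p$ we get $x_2=R=x_0$, and by symmetry the $h$-orbit has period two. By Lemma~\ref{lem:stall}, $h$ is not admissible. As $\xi\to0$, $h$ tends to $2\nu/(2\mu-1)$.
\end{proof}

\subsection{Torus: a cycle that passes the restart test}

On the sphere the new direction $d_n$ points uphill, and RIAG-R rejects it. We now join consecutive iterates by two routes. The method travels along route A. Route B is slightly shorter, so it determines the next direction, and it arrives pointing barely downhill.

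\begin{theorem}\label{thm:torus}
Let $c>1+\sqrt2$. For every $\mu$ close enough to $1$ and $h=c\nu$, there are a smooth metric on the three-torus and a smooth $f$ with $\norm{\Hess f}\le1$ that have an $h$-orbit of period four satisfying all conditions of Lemma~\ref{lem:stall}. Hence $h$ is admissible for neither method on $\mathcal A$.
\end{theorem}

\begin{proof}
\textbf{Profiles.} If $\varphi(0)=\varphi(1)=0$, then
\[
s_0:=-\varphi'(0)=\int_0^1(1-r)\varphi''\,dr,\qquad s_1:=-\varphi'(1)=-\int_0^1r\varphi''\,dr .
\]
Taking $\varphi''=1$ on $[0,m]$ and $\varphi''=-1$ on $(m,1]$ gives $s_0=\frac12-(1-m)^2$ and $s_1=\frac12-m^2$. At $m=1-1/\sqrt2$ these values are $0$ and $\sqrt2-1>1/c$. Increase $m$ slightly and approximate $\varphi''$ in $L^1$. This yields a smooth $\varphi$ with $\varphi(0)=\varphi(1)=0$, and some $\delta\in(0,\frac19)$, such that
\[
0<s_0<s_1,\qquad cs_1>1,\qquad\max|\varphi''|<1,\qquad\operatorname{supp}\varphi''\subset[3\delta,1-3\delta].
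\]
Fix also a smooth nondecreasing $J$ that equals $0$ on $(-\infty,\frac13]$ and $1$ on $[\frac23,\infty)$. From now on $\mu\to1$, with $\varphi$, $\delta$ and $J$ fixed. Put $Q=\nu^{-1/4}$, so that $Q\to\infty$ and $hQ^2\to0$. Define
\[
\varphi_A=\varphi+\bigl(hQ^2-\varphi(\mu)\bigr)J\ \text{ on }[0,\mu],\qquad
\varphi_B=(s_0/s_1)\varphi\ \text{ on }[0,1].
\]
For $\mu$ near $1$, both $|\varphi_A''|$ and $|\varphi_B''|$ are bounded by a fixed constant less than $1$, and
\begin{equation}\label{eq:ends}
\varphi_A'(0)=\varphi_B'(1)=-s_0,\qquad\varphi_A'(\mu)=-s_1,\qquad\varphi_A(\mu)=hQ^2,\qquad\varphi_B(1)=0 .
\end{equation}

\textbf{Two model surfaces.} Let $E\in\{A,B\}$, and let $[0,a]$ be the domain of $\varphi_E$. Set
\[
T=\varphi_E/Q,\qquad Z(r)=\int_0^r\sqrt{1-T'^2}+\lambda J(r),
\]
where $\lambda\ge0$ is chosen so that $Z(a)=1$. Then $Z'>0$, $\lambda\to0$, and $Z(r)-r\to0$ uniformly. Define functions $k_0,k_1$, depending on $E$, by
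\[
k_1(Z(r))=\frac{\varphi_E''}{1-T'^2},\qquad k_0(Z(r))=\log\frac{\sqrt{1-T'^2}}{Z'}-\frac{k_1(Z(r))\,T}{Q},
\]
and extend them by zero to $\R$. For $\mu$ near $1$ they are smooth and supported in $[2\delta,1-2\delta]$. Moreover $|k_1|\le1$, and $k_0\to0$ uniformly.

Let $\Sigma_E$ be the $(t,\zeta)$-plane with metric $dt^2+\rho^2d\zeta^2$, where $\rho=\exp(k_0(\zeta)+k_1(\zeta)t/Q)$. It is complete, since $\rho$ is bounded away from zero when $t$ is bounded. Its curvature is $-\rho_{tt}/\rho\le0$, so it is a Hadamard surface.

The curve $\gamma_E=(T,Z)$ has unit speed by the choice of $k_0$. The $t$-component of its covariant acceleration is
\[
T''-\rho\rho_tZ'^2=T''-\frac{k_1}{Q}(1-T'^2)=0 .
\]
The acceleration is also orthogonal to the velocity, and $Z'>0$, so it vanishes. Thus $\gamma_E$ is a geodesic.

In $\Sigma_B$, the curve $\gamma_B$ is therefore the unique shortest path from $(0,0)$ to $(0,1)$, and its length is $1$. In $\Sigma_A$, the curve $\gamma_A$ has length $\mu$ and ends at $(hQ,1)$. Along the geodesic $u\mapsto(hQ-u,1)$, the distance from $(0,0)$ is convex and has initial derivative $-T'(\mu)=s_1/Q$. Hence
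\begin{equation}\label{eq:longer}
d_{\Sigma_A}\bigl((0,0),(0,1)\bigr)\ge\mu+hs_1=\mu+cs_1\nu>1 .
\end{equation}

\textbf{The manifold.} Let $\mathcal N=\R^2/\Lambda$ with $\Lambda=\{z\in\Z^2:z_1+z_2\in4\Z\}$. The unit grid projects to a graph with four vertices $v_n$, indexed by $n=z_1+z_2$ modulo $4$. Two edges lead from $v_n$ to $v_{n+1}$. Put $u_n=(1,0)$ for odd $n$ and $u_n=(0,1)$ for even $n$. Give type A to the edge leaving $v_n$ in direction $u_n$, and type B to the edge leaving it in direction $u_{n+1}$. Thus the B-edge entering $v_n$ continues straight into the A-edge leaving $v_n$.

Choose a smooth periodic $U$ with $U(t)=Qt$ for $|t|\le2$, $|U'|\le Q$ and $|U''|\le1$. This is possible with a long enough period. Let $t$ range over the corresponding circle $S^1$. Choose a smooth cutoff $0\le\chi\le1$ that is supported in $(-\delta,\delta)$ and equals $1$ on $[-\delta/2,\delta/2]$.

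On each edge use Cartesian coordinates $\zeta$ along the edge and $\xi$ across it. The rectangles $[2\delta,1-2\delta]\times[-\delta,\delta]$ of different edges are disjoint. Over the rectangle of an edge of type $E$ put
\[
\Omega=\chi(\xi)\bigl(k_0(\zeta)+k_1(\zeta)U(t)/Q^2\bigr),
\]
and put $\Omega=0$ elsewhere. On $\M=S^1\times\mathcal N$ take the metric $dt^2+e^{2\Omega}|dz|^2$ and the function $f=U(t)$. Then
\[
\Hess f=U''dt^2+U'\,\partial_t\Omega\;e^{2\Omega}|dz|^2 .
\]
Its eigenvalues are $U''$ and $U'\partial_t\Omega$, which is either $0$ or $\chi k_1U'^2/Q^2$. They lie in $[-1,1]$.

\textbf{The orbit.} Lift to $\R\times\R^2$. For $|t|\le2$, the metric over the $\delta/2$-neighbourhood of an edge of type $E$ is $dt^2+\rho^2(d\zeta^2+d\xi^2)$. By reflection symmetry, $\{\xi=0\}$ is totally geodesic there. So $\gamma_E$, placed over the edge, is a geodesic of $\M$.

Let $x_n=(0,v_n)$, and consider any path of length at most $1$ from $x_n$ to $x_{n+1}$. It stays in $|t|\le1$, where $\Omega\to0$ uniformly. Its lifted projection to the $z$-plane thus has Euclidean length at most $1+o(1)$. Hence that projection ends at the endpoint of one of the two outgoing edges, and it stays within $\delta/2$ of that edge.

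Dropping $\xi$ now gives a path in $\Sigma_A$ or $\Sigma_B$ from $(0,0)$ to $(0,1)$. This path is no longer than the original, and it is strictly shorter unless $\xi\equiv0$. Inequality \eqref{eq:longer} excludes $\Sigma_A$. It follows that $\gamma_B$ is the unique minimizing geodesic from $x_n$ to $x_{n+1}$, and $\ell_{n+1}=1$.

By \eqref{eq:ends}, the final velocity of $\gamma_B$ at $x_n$ is
\[
d_n=\Bigl(-s_0/Q,\ \sqrt{1-s_0^2/Q^2}\;u_n\Bigr),
\]
which is the initial velocity of the outgoing $\gamma_A$. Therefore $w_n=\gamma_A(\mu)=(hQ,v_{n+1})$. There $\grad f=Q\partial_t$. The $t$-lines are geodesics, so the gradient step lands at $x_{n+1}$. Finally, $g_n=Q$ and $\inner{\grad f(x_n)}{d_n}=-s_0<0$.
\end{proof}

\subsection{Conformal plane: stalling on convex objectives}

For convex objectives on Euclidean space, $h=1$ is admissible for every $\mu$. Indeed, \cite[Lemma~3.1]{wcp} gives $\frac12\ell_{n+1}^2+\alpha_n(\Delta_{n+1}-\Delta_n)\le\frac12\mu^2\ell_n^2$, and Lemma~\ref{lem:sum} applies. On a surface, the gradient step can bend forward and restore the speed lost through $\mu<1$. The next lemma shows which bends can be produced while keeping the objective convex.

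\begin{lemma}[Bending an arc]\label{lem:bend}
Let $f_0$ be a quadratic on $\R^2$ with Hessian $0\prec H_0\prec I$. Let $\gamma$ be a smooth embedded compact arc of unit speed, with tangent $\tau$, normal $\nn$ and $\tau'=\kappa\nn$. Suppose that $\kappa$ is supported in a compact subarc $K$ that avoids the endpoints. With $\gv=\nabla f_0(\gamma)$, assume that along $\gamma$
\begin{equation}\label{eq:disc}
v:=H_0\tau+\kappa\bigl(\inner\gv\nn\tau-\inner\gv\tau\nn\bigr)\quad\text{satisfies}\quad|v-\tfrac12\tau|<\tfrac12 .
\end{equation}
Then there are smooth $\Omega$ and $f$ such that, in the metric $e^{2\Omega}|dx|^2$, the arc $\gamma$ is a unit-speed geodesic and $0\prec\Hess f\prec I$ everywhere. The functions $\Omega$ and $f-f_0$ can be taken compactly supported in any given neighbourhood of $K$, and uniformly as small as desired.
\end{lemma}

\begin{proof}
Let $P=\kappa(\inner\gv\nn I-\nn\gv^{\top}-\gv\nn^{\top})$, which is traceless. The symmetric matrix
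\[
H_0+P+(1-\operatorname{tr}H_0)\nn\nn^\top
\]
has trace $1$ and maps $\tau$ to $v$. Its eigenvalues are therefore $\frac12\pm|v-\frac12\tau|\in(0,1)$.

Let $\beta$ be $1-\operatorname{tr}H_0$ times a smooth cutoff along $\gamma$ that has values in $[0,1]$, equals $1$ on $K$ and is supported near $K$. Then $H_1=H_0+P+\beta\nn\nn^\top$ satisfies $0\prec H_1\prec I$. On $K$ it is the matrix above, and off $K$ it is a convex combination of that matrix and $H_0$.

By compactness there is $\delta_0>0$ such that $0\prec H_0+s(H_1-H_0)\prec I$ along $\gamma$ for all $s\in[-\delta_0,1]$. Choose a smooth, even, compactly supported $X$ with $X''(0)=1$ and $-\delta_0\le X''\le1$. To obtain it, integrate twice an even function of integral zero with a narrow positive peak and wide shallow negative parts. In the tubular coordinates $\gamma(r)+\xi\nn(r)$ set, for small $\varrho>0$,
\[
\Omega=\varrho\,\kappa(r)X'(\xi/\varrho),\qquad f=f_0+\varrho^2\beta(r)X(\xi/\varrho).
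\]
The Christoffel map of $e^{2\Omega}|dx|^2$ is $(Y,Y')\mapsto d\Omega(Y)Y'+d\Omega(Y')Y-\inner{Y}{Y'}\nabla\Omega$. On $\gamma$ we have $\Omega=0$ and $\nabla\Omega=\kappa\nn=\tau'$, so $\gamma$ is a unit-speed geodesic. In the modified region, the Riemannian Hessian, as an operator, is
\[
e^{-2\Omega}\bigl(\nabla^2f+\inner{\nabla\Omega}{\nabla f}I-\nabla\Omega\nabla f^\top-\nabla f\nabla\Omega^\top\bigr)
=H_0+X''(\xi/\varrho)\bigl(H_1(r)-H_0\bigr)+O(\varrho),
\]
uniformly. Taking $\varrho$ small proves the lemma.
\end{proof}

\begin{theorem}\label{thm:convex}
Let $c>\sqrt{32}$. For every $\mu$ close enough to $1$, the value $h=c\sqrt\nu$ is admissible for neither method on $\mathcal C$. The example for a horizon $N$ is a smooth, strongly geodesically convex function on $\R^2$, with a conformal metric that is Euclidean outside a compact set. Both the function and the metric depend on $N$.
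\end{theorem}

\begin{proof}
\textbf{Profiles.} For small $\delta>0$, choose a smooth convex $\Gamma$ on $[0,1]$ with $\Gamma=0$ on $[0,\delta]$, $\operatorname{supp}\Gamma''\subset[\delta,2\delta]$ and $\Gamma(1)=1$. Then $E:=\int_0^1\Gamma'^2\le1/(1-2\delta)$. Choose a smooth $\vartheta$ on $[0,1]$ with $\vartheta(0)=0$, $0\le\vartheta'<2$ and $\operatorname{supp}\vartheta'\subset[\delta,1-\delta]$. Its mean $\bar\vartheta$ can be made close to $1$. Since $16/c^2<\frac12$, we can fix these choices so that
\begin{equation}\label{eq:gain}
\bar\vartheta-E/2>16/c^2 .
\end{equation}

\textbf{The arcs.} Use coordinates $(z,t)$ and a parameter $\iota\ge0$. Put
\[
f_0=\iota^2z^2+\tfrac14t^2,\qquad H_0=\nabla^2f_0,\qquad x_n=(n,\tfrac12-\iota n^2)\quad(0\le n\le N+1).
\]
Let $R(s)$ denote counterclockwise rotation by the angle $s$. For $1\le n\le N$ and $\lambda\in[0,1]$, define the \emph{gradient arc} from a point $w$ by
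\[
u\longmapsto w-h\int_0^uR\bigl(\tfrac14\lambda h\vartheta(s)\bigr)H_0w\,ds,\qquad0\le u\le1 .
\]
It has constant speed and initial velocity $-h\nabla f_0(w)$. Its endpoint is an invertible linear function of $w$ when $h$ and $\iota$ are small. Choose $w=w_n(\lambda)$ so that the endpoint is $x_{n+1}$.

Take the positively oriented orthonormal frame at $x_n$ whose first vector points along $x_n-x_{n-1}$, and let $(p,q)$ be the coordinates of $w-x_n$. The \emph{momentum arc} is $u\mapsto(pu,q\Gamma(u))$ in this frame. It leaves $x_n$ in the direction $x_n-x_{n-1}$ and ends at $w$.

First let $\iota=0$. The configuration is then the same for every $n$, up to translation. Uniformly in $\lambda$,
\[
q=\tfrac14h+O(h^2),\qquad p=1-\tfrac1{16}\lambda\bar\vartheta h^2+O(h^3),\qquad p\le1 .
\]
The momentum arc has length
\[
\int_0^1\sqrt{p^2+q^2\Gamma'^2}\,du=1+\tfrac1{16}h^2\bigl(E/2-\lambda\bar\vartheta\bigr)+O(h^3).
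\]
On both arcs $\gv=\nabla f_0=(0,\frac14)+O(h)$. Therefore the following hold once $\mu$ is close enough to $1$, independently of $N$.
\begin{enumerate}[label=(\roman*),leftmargin=2em]
\item The momentum arc is longer than $\mu|x_n-x_{n-1}|$ at $\lambda=0$. By \eqref{eq:gain} and $h^2=c^2\nu$, it is shorter than this at $\lambda=1$.
\item The gradient arc satisfies \eqref{eq:disc}. Indeed, $\tau=(0,-1)+O(h)$ and $|\kappa|=\lambda\vartheta'/(4|\nabla f_0(w)|)$, so
\[
|v-\tfrac12\tau|\le|H_0\tau-\tfrac12\tau|+|\kappa||\gv|\le\tfrac14\max\vartheta'+O(h)<\tfrac12 .
\]
\item On the momentum arc, with the upward normal, $q>0$ and $3\kappa|\gv|^2<\inner\gv\nn$. This holds because $\kappa=O(h)$ and $\inner\gv\nn=\frac14+O(h)$.
\end{enumerate}
Fix such a $\mu$ and any $N$. These strict inequalities persist for all small $\iota>0$, uniformly in $\lambda$ and $n\le N$. By (i) and continuity, we can choose $\lambda_n$ so that the $n$th momentum arc has length exactly $\mu|x_n-x_{n-1}|$. Put $w_n=w_n(\lambda_n)$.

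For $\iota>0$ small, the momentum arc satisfies \eqref{eq:disc} as well. The disc $|y-\frac12\tau|\le\frac12$ is the set $|y|^2\le\inner y\tau$. Since $\kappa\ge0$, (iii) shows that it contains $y_1=3\kappa(\inner\gv\nn\tau-\inner\gv\tau\nn)$. Its interior contains $y_0=\frac32H_0\tau$, because $0\prec\frac32H_0\prec I$. Hence $v=\frac23y_0+\frac13y_1$ lies in the interior.

\textbf{The manifold.} Call the part $\delta\le u\le2\delta$ of a momentum arc, and the part $\delta\le u\le1-\delta$ of a gradient arc, its \emph{core}. We claim that, for small $\iota>0$, each core misses every other arc and every segment $[x_{j-1},x_j]$.

At $\iota=0$, the $n$th momentum arc is a graph over $[n,n+p]$. The $n$th gradient arc lies over $[n+p,n+1]$ and descends strictly from $w_n$ to the line $t=\frac12$. So all the required distances are positive, uniformly in the $\lambda_n$, except the distance between the $n$th momentum core and $[x_n,x_{n+1}]$. The positive distances persist for small $\iota$. For the exceptional pair and $\iota>0$, the momentum arc lies on or above the line through $x_{n-1}$ and $x_n$, while $(x_n,x_{n+1}]$ lies strictly below it. This proves the claim.

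Fix such an $\iota$. Choose disjoint neighbourhoods of the cores whose closures miss the other arcs and all the segments, and apply Lemma~\ref{lem:bend} in each. We obtain a complete metric and a smooth $f$ with $0\prec\Hess f\prec I$. They agree with the Euclidean metric and $f_0$ outside these neighbourhoods, so $f$ is strongly convex.

A path from $x_{n-1}$ to $x_n$ that enters one of the neighbourhoods exceeds the segment in Euclidean length by a fixed positive amount. With $\Omega$ small enough, the segment thus remains the unique minimizing geodesic.

\textbf{The orbit.} We now have $d_n=x_n-x_{n-1}$ and $\ell_n\ge1$. All the arcs are geodesics with unchanged lengths, so
\[
\exp_{x_n}(\mu d_n)=w_n,\qquad\exp_{w_n}\bigl(-h\grad f(w_n)\bigr)=x_{n+1}.
\]
For $\iota$ and $f-f_0$ small, we also have $g_n\ge\frac15$, $V_1\le2$ and
\[
\inner{\grad f(x_n)}{d_n}=2\iota^2n-\tfrac12\bigl(\tfrac12-\iota n^2\bigr)\iota(2n-1)<0\qquad(1\le n\le N).
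\]
Lemma~\ref{lem:stall} completes the proof.
\end{proof}

\subsection{Summary across geometries}

\begin{theorem}[Sharp thresholds]\label{thm:main}
As $\mu\to1$, the threshold $h^*(\mu)$ of Definition~\ref{def:adm} equals $1+o(1)$ times the entry in the following table.
\begin{center}\upshape
\begin{tabular}{@{}lcc@{}}
\toprule
Class (under Assumptions~\ref{as:1}--\ref{as:2}) & IRGM & RIAG-R\\
\midrule
$\mathcal A$: all complete manifolds & $2(1-\mu)$ & $(1+\sqrt2)(1-\mu)$\\
$\mathcal H$: all Hadamard manifolds & $4(1-\mu)$ & $4(1-\mu)$\\
$\mathcal C$: convex $C^2$ objectives, all complete manifolds & $\sqrt{32(1-\mu)}$ & $\sqrt{32(1-\mu)}$\\
\bottomrule
\end{tabular}
\end{center}
\end{theorem}

\begin{proof}
For $h=c\nu$ we have
\begin{align*}
\mu^2q_1(h)&=1+(c-2)\nu+O(\nu^2),\\
\mu^2q_{1/\sqrt2}(h)&=1+2\bigl((\sqrt2-1)c-1\bigr)\nu+O(\nu^2),\\
\mu^2(2+h+h^2)+(1-\mu+\mu h)^2&=2+(c-4)\nu+O(\nu^2).
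\end{align*}
For $h=c\sqrt\nu$ we have $\mu^2q_{\rm c}(h)=1+(c^2/16-2)\nu+O(\nu^{3/2})$. Theorem~\ref{thm:suff} thus gives all the lower bounds on $h^*$. The upper bounds are Proposition~\ref{prop:sphere} and Theorem~\ref{thm:torus} for $\mathcal A$, Proposition~\ref{prop:line} for $\mathcal H$, and Theorem~\ref{thm:convex} for $\mathcal C$.
\end{proof}

\begin{remark}
At $\mu=0.9$, cases (a)--(d) of Theorem~\ref{thm:suff} hold with $h=0.18$, $0.21$, $0.26$ and $0.45$, respectively. Proposition~\ref{prop:line} shows that RIAG-R cannot go beyond $0.4$ on $\mathcal H$, and hence on $\mathcal A$. Proposition~\ref{prop:sphere} shows that IRGM cannot go beyond $0.25$ on spheres. So, already at this momentum, IRGM has a smaller threshold on spheres than on Hadamard manifolds.
\end{remark}

\section{Conclusion}\label{sec:concl}

For the uniform estimate \eqref{eq:goal}, the step-size restriction on RIAG-R can be relaxed from about $(1-\mu)^2/(2L)$ to $(1+\sqrt2-o(1))(1-\mu)/L$ on all complete manifolds, and this constant is optimal as $\mu\to1$. The restart test accounts for the increase from $2$ to $1+\sqrt2$. It gives no leading-order increase over Hadamard manifolds or over convex objectives. For convex objectives and unrestricted curvature, the admissible step must still tend to zero, like $\sqrt{1-\mu}$.

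\medskip\noindent\textbf{Future research.} We have not determined the thresholds exactly at a fixed $\mu$. The convex examples obey no prescribed curvature bound or sign, so the threshold on $\mathcal C\cap\mathcal H$ remains open. All our examples use exact exponential maps and start with $x_0\ne x_1$, as the algorithm permits. Retractions and starts from rest would need separate arguments.

\begin{thebibliography}{99}\small
\bibitem{adz} H.~Abbaszadehpeivasti, E.~de Klerk and M.~Zamani, The exact worst-case convergence rate of the gradient method with fixed step lengths for $L$-smooth functions, \emph{Optim. Lett.} 16 (2022).
\bibitem{absil} P.-A.~Absil, R.~Mahony and R.~Sepulchre, \emph{Optimization Algorithms on Matrix Manifolds}, Princeton University Press, 2008.
\bibitem{ahn} K.~Ahn and S.~Sra, From Nesterov's estimate sequence to Riemannian acceleration, \emph{COLT}, 2020.
\bibitem{ags} L.~Ambrosio, N.~Gigli and G.~Savar\'e, \emph{Gradient Flows in Metric Spaces and in the Space of Probability Measures}, Birkh\"auser, 2005.
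\bibitem{bao} C.~Bao, L.~Chen, J.~Li and D.~Sun, On the nonoccurrence of gradient restart in Nesterov accelerated gradient method, arXiv:2610.26546.
\bibitem{bento} G.~C.~Bento, G.~N.~Grapiglia, M.~S.~Louzeiro and D.~Zhang, A Riemannian AdaGrad-Norm method, arXiv:2509.19682.
\bibitem{boumal} N.~Boumal, \emph{An Introduction to Optimization on Smooth Manifolds}, Cambridge University Press, 2023.
\bibitem{bh} M.~R.~Bridson and A.~Haefliger, \emph{Metric Spaces of Non-Positive Curvature}, Springer, 1999.
\bibitem{cb-nonconvex} C.~Criscitiello and N.~Boumal, An accelerated first-order method for non-convex optimization on manifolds, arXiv:2008.02252.
\bibitem{cb-lower} C.~Criscitiello and N.~Boumal, Negative curvature obstructs acceleration for strongly geodesically convex optimization, even with exact first-order oracles, \emph{COLT}, 2022.
\bibitem{docarmo} M.~P.~do Carmo, \emph{Riemannian Geometry}, Birkh\"auser, 1992.
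\bibitem{gtd} B.~Goujaud, A.~Taylor and A.~Dieuleveut, Provable non-accelerations of the heavy-ball method, arXiv:2307.11291.
\bibitem{hm} L.~Hamilton and A.~Moitra, A no-go theorem for robust acceleration in the hyperbolic plane, \emph{NeurIPS}, 2021.
\bibitem{jna} L.~O.~Jolaoso, P.~V.~Ndlovu and M.~Aphane, A Riemannian inertial adaptive gradient method with momentum restart, arXiv:2609.32997.
\bibitem{laszlo} S.~C.~L\'aszl\'o, Convergence rates for an inertial algorithm of gradient type associated to a smooth nonconvex minimization, arXiv:1807.00387.
\bibitem{lrp} L.~Lessard, B.~Recht and A.~Packard, Analysis and design of optimization algorithms via integral quadratic constraints, \emph{SIAM J. Optim.} 26 (2016).
\bibitem{oc} B.~O'Donoghue and E.~Cand\`es, Adaptive restart for accelerated gradient schemes, \emph{Found. Comput. Math.} 15 (2015).
\bibitem{ward} R.~Ward, X.~Wu and L.~Bottou, AdaGrad stepsizes: sharp convergence over nonconvex landscapes, arXiv:1806.01811.
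\bibitem{wcp} B.~Wen, X.~Chen and T.~K.~Pong, Linear convergence of proximal gradient algorithm with extrapolation for a class of nonconvex nonsmooth minimization problems, arXiv:1512.09302.
\end{thebibliography}

\end{document}
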